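\documentclass[11pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{fullpage}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\pP}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{Synchronization of Enriched Ising Spin Glasses\\ by Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

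\begin{abstract}
Engler and Ko proved that if a multi-species Ising spin glass without external field is enriched by a uniform Ruelle probability cascade along a regular path, then its limiting species overlaps are non-decreasing functions of the cascade overlap. We give a short, self-contained proof. It combines the variance bound for a linear function of a strongly log-concave vector with one Gaussian integration by parts.
\end{abstract}
\maketitle

\section{Introduction}

This note gives a short proof of the synchronization theorem of Engler and Ko \cite{EK}. The theorem concerns multi-species Ising spin glasses without external field, enriched along a regular path by a uniform Ruelle probability cascade (RPC). It says that in the limit, and with no perturbation of the Hamiltonian, each species overlap equals its own quantile function evaluated at the cascade overlap.

The proof in \cite{EK} rests on two substantial inputs. The first is the concentration of the overlap given the level at which two replicas separate \cite[Theorem~5.1]{BM}, which is proved through the Hessian of an $N$-dimensional Parisi equation. The second is Panchenko's theory of ultrametricity and synchronization \cite{PUltra,PMult}. We use neither.

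Our observation is that the conditional variance of the overlap can be read off from the covariance between the overlap and the \emph{energy} of the cascade field. Given the spins, this energy is linear in the Gaussian variables, so its fluctuations are easy to bound. The argument takes place on a finite cascade and differentiates the Parisi recursion only once.

\subsection{Setting}

Let $\Sigma_N=\{\pm1\}^N$, let $\sS$ be a finite set of species, and let $(I_{N,s})_{s\in\sS}$ be a partition of $\{1,\dots,N\}$. In \cite{EK} the proportions $|I_{N,s}|/N$ converge to limits in $(0,1)$, but we will not need this. For $x,y\in\R^N$, put
\[
R_{N,s}(x,y)=\frac1N\sum_{i\in I_{N,s}}x_iy_i .
\]
The Hamiltonian $H_N$ is a centered Gaussian process on $\Sigma_N$ with
\begin{equation}\label{eq:cov}
\E H_N(\sigma)H_N(\tau)=N\xi\big((R_{N,s}(\sigma,\tau))_{s\in\sS}\big),
\end{equation}
where $\xi$ is an everywhere absolutely convergent power series on $\R^{\sS}$ with non-negative coefficients. It need not be convex.

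\begin{defn}
We call $q:[0,1]\to\R$ \emph{regular} when $q(0)>0$ and $q$ is continuous and made of finitely many affine pieces, each of positive slope.
\end{defn}

We only use that $q\ge0$ and that, for some $c>0$,
\begin{equation}\label{eq:slope}
q(v)-q(u)\ge c\,(v-u)\qquad\text{for }0\le u\le v\le1 .
\end{equation}

Fix $n\ge2$ and consider the tree with leaves $\N^{n-1}$. We write $\alpha|j$ for the ancestor of a leaf $\alpha$ at depth $j$, and $\alpha\wedge\alpha'$ for the depth of the last common ancestor of two leaves. For $1\le j\le n-1$, independently for each vertex $\beta$ of depth $j-1$, let $u_{\beta1}>u_{\beta2}>\cdots$ be the points of a Poisson process on $(0,\infty)$ with intensity
\[
\mu_j(\dd x)=\tfrac jn\,x^{-1-j/n}\dd x .
\]
The RPC \cite{Ruelle} is the random probability measure $v_\alpha\propto\prod_{j=1}^{n-1}u_{\alpha|j}$ on the leaves. The cascade overlaps of leaves $(\alpha^\ell)_{\ell\ge1}$ are
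\[
U^{(n)}_{\ell,\ell'}=\frac{\alpha^\ell\wedge\alpha^{\ell'}+1}{n}.
\]
If the leaves are sampled from $\E v^{\otimes\infty}$, then $U^{(n)}_{1,2}$ is uniform on $\{\frac1n,\frac2n,\dots,1\}$, and $(U^{(n)}_{\ell,\ell'})_{\ell\ne\ell'}$ converges in distribution as $n\to\infty$. The limit is, by definition, the RPC with continuous uniform overlap distribution. See \cite[Sections~2.3 and~2.4]{PBook}.

Attach a standard Gaussian vector $z_\beta\in\R^N$ to every vertex, including the root, independently of everything else. Put $\delta_0=q(\frac1n)$ and $\delta_j=q(\frac{j+1}n)-q(\frac jn)$ for $1\le j\le n-1$. The enriched Gibbs measure is
\[
G_{N,n}(\sigma,\alpha)\propto v_\alpha\exp\Big(H_N(\sigma)+\sum_{j=0}^{n-1}\sqrt{\delta_j}\,z_{\alpha|j}\cdot\sigma\Big).
\]
Let $\langle\cdot\rangle$ be the average over independent samples $(\sigma^\ell,\alpha^\ell)_{\ell\ge1}$ from $G_{N,n}$. We write $R^s_{\ell,\ell'}=R_{N,s}(\sigma^\ell,\sigma^{\ell'})$ and $\mathbf R_{\ell,\ell'}=(R^s_{\ell,\ell'})_{s\in\sS}$.

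\begin{theo}[{$L^2$-synchronization, \cite[Theorem~1.1]{EK}}]\label{thm:main}
Let $q$ be regular, or more generally non-negative and subject to \eqref{eq:slope}. Let $N_k\to\infty$, and for each $k$ let $n_{k,j}\to\infty$ as $j\to\infty$. Suppose that the law of $(\mathbf R_{\ell,\ell'},U^{(n_{k,j})}_{\ell,\ell'})_{\ell\ne\ell'}$ under $\E G_{N_k,n_{k,j}}^{\otimes\infty}$ converges to $\nu_k$ as $j\to\infty$, and that $\nu_k\to\nu$. Denote the limiting arrays by $(\mathbf R_{\ell,\ell'},U_{\ell,\ell'})_{\ell\ne\ell'}$.
\begin{enumerate}
\item[(a)] Under each $\nu_k$ and under $\nu$, the array $(U_{\ell,\ell'})$ is the RPC with continuous uniform overlap distribution.
\item[(b)] Let $s\in\sS$ and $F_s^{-1}(u)=\inf\{x\in[-1,1]:\nu(R^s_{1,2}\le x)\ge u\}$. For all $\ell\ne\ell'$, we have $R^s_{\ell,\ell'}=F_s^{-1}(U_{\ell,\ell'})$ almost surely under $\nu$, and, with $(N,n)=(N_k,n_{k,j})$,
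\[
\lim_{k\to\infty}\lim_{j\to\infty}\E\Big\langle\big(R^s_{\ell,\ell'}-F_s^{-1}(U^{(n)}_{\ell,\ell'})\big)^2\Big\rangle=0 .
\]
\end{enumerate}
\end{theo}

\begin{rem}
The theorem follows from Lemma~\ref{lem:sync}, which bounds the mean conditional variance of $R^s_{1,2}$ given $U^{(n)}_{1,2}$ by $60(cN)^{-1/4}+12/n$. The arguments of \cite{BM,CCM} give the better exponent $1/3$ in $N$. No rate enters Theorem~\ref{thm:main}.
\end{rem}

\subsection{Background}

Synchronization was discovered by Panchenko \cite{PMult}. He derived it from ultrametricity \cite{PUltra}, after perturbing the Hamiltonian so that the Ghirlanda--Guerra identities \cite{GG} hold. In the same way, the spin overlap was synchronized with the cascade overlap of an enriched model in \cite{MP,Mourrat}.

The perturbation-free approach comes from Aronow and Lopatto \cite{AL}. They observed that the Gaussian variables are strongly log-concave given a sampled configuration, applied the Brascamp--Lieb inequality, and removed the conditioning by spin-flip symmetry. Ho \cite{Ho} and Boursier and Mourrat \cite{BM} developed this idea for non-convex models; see also \cite{CHI}. Engler and Ko \cite{EK} then deduced Theorem~\ref{thm:main} from \cite{BM} and \cite{PMult}. More recently, Camilli, Contucci and Mingione \cite{CCM} carried the concentration mechanism over to finite cascades. They also record that the conditional mean overlap is monotone \cite[Proposition~5]{CCM}. Together with their Theorem~3, this could replace our Lemma~\ref{lem:sync}, and it is the closest earlier result.

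The mechanism, as set out in \cite[Lemma~3.6 and Section~4]{Ho} and \cite[Sections~3 and~5]{BM}, is of second order. A response identity bounds the conditional covariance matrix of the spins by the Hessian of the Parisi solution. A square-integrability estimate for this Hessian controls the thermal fluctuations of the overlap. The remaining fluctuations are then controlled by the inverse-Hessian form of the Brascamp--Lieb inequality, applied to a nonlinear observable.

From these works we keep conditional log-concavity, the spin-flip symmetry, the martingale of conditional magnetizations, and averaging over windows of levels. Our contribution is to replace the three second-order steps by the bound for a linear observable in Lemma~\ref{lem:energy} and the scalar identity in Lemma~\ref{lem:ibp}. Integrating by parts against a concentrated energy is the idea of Ghirlanda and Guerra \cite{GG}. As noted in \cite{EK}, the enrichment only gives access to the first power of the species overlaps in this way. We show that the first power is enough.

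\subsection{Intuition behind the proof}

Condition two replicas to separate at level $r$, and let $Q$ be their overlap in one species. Let $a_j$ be the covariance of $Q$ with the normalized energy that the first replica receives from level $j$ of the field. Energies concentrate, so $a_j$ is small on average over any macroscopic window of levels.

On the other hand, integration by parts gives the shape of $a_j$ as a function of $j/n$. It has a \emph{jump} at $j=r$, because the second replica feels the same field up to that level and not beyond. The jump is at least $(r+1)/n$ times the part of $\Var Q$ that comes from resampling the second replica. The \emph{slope} just after the jump is approximately the rest of $\Var Q$. Comparing three consecutive windows, one before $r$ and two after, shows that the jump and the slope are both small. Hence $\Var Q$ is small for most $r$.

Finally, the mean of $Q$ is the second moment of a martingale at time $r$. It is therefore non-decreasing in $r$, and this identifies the limit as a quantile function.

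\subsubsection*{Statement of AI use} This note, including its proofs, was written by an AI model.

\section{Synchronization}

Throughout, $q\ge0$ satisfies \eqref{eq:slope}. Until the proof of Theorem~\ref{thm:main}, we fix $N\ge1$, $n\ge2$ and $s\in\sS$, and abbreviate $R=R_{N,s}$. This is a positive semi-definite bilinear form, and $R(\sigma,\sigma)=|I_{N,s}|/N\le1$ is constant on $\Sigma_N$. We view $H=H_N$ as a vector in $\R^{\Sigma_N}$, and write $\gamma$ for the standard Gaussian measure on $\R^N$.

We first recall the standard description of the fields seen by sampled leaves. The Parisi recursion is
\begin{equation}\label{eq:recursion}
\Phi_{n-1}(H,x)=\log\sum_{\tau\in\Sigma_N}e^{H(\tau)+x\cdot\tau},\qquad
\Phi_{j-1}(H,x)=\frac nj\log\int e^{\frac jn\Phi_j(H,\,x+\sqrt{\delta_j}z)}\,\gamma(\dd z)
\end{equation}
for $1\le j\le n-1$. By induction, each $\Phi_j$ is Lipschitz and continuously differentiable, and by H\"older's inequality it is jointly convex in $(H,x)$.

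A \emph{branch} is a random vector $(H,z_0,\dots,z_{n-1},\sigma)$ generated as follows. Write
\[
X_j=\sum_{i=0}^j\sqrt{\delta_i}\,z_i,\qquad \phi_j=\Phi_j(H,X_j),
\]
and let $\cF_j$ be generated by $H,z_0,\dots,z_j$. Sample $H$ according to \eqref{eq:cov} and, independently, $z_0$ from $\gamma$. Then sample $z_1,\dots,z_{n-1},\sigma$ in turn from the kernels
\begin{equation}\label{eq:kernels}
\pP(\dd z_j\mid\cF_{j-1})=e^{\frac jn(\phi_j-\phi_{j-1})}\,\gamma(\dd z_j),\qquad
\pP(\sigma=\tau\mid\cF_{n-1})=e^{H(\tau)+X_{n-1}\cdot\tau-\phi_{n-1}},
\end{equation}
which have total mass one by \eqref{eq:recursion}. For $0\le r\le n-1$, let $\pP_r$ be the law of two branches that share $H,z_0,\dots,z_r$ and continue independently given $\cF_r$. Primes refer to the second branch. We drop the subscript $r$ when only one branch is involved.

The first lemma is the Bolthausen--Sznitman invariance \cite{BS,PBook}. We include the usual proof.

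\begin{lem}\label{lem:branch}
The array $(U^{(n)}_{\ell,\ell'})$ has the same law under $\E G_{N,n}^{\otimes\infty}$ as under $\E v^{\otimes\infty}$. Under $\E G_{N,n}^{\otimes\infty}$ and given $\alpha^1\wedge\alpha^2=r$, the pair $(\sigma^1,\sigma^2)$ is distributed as $(\sigma,\sigma')$ under $\pP_r$.
\end{lem}

\begin{proof}
The Gibbs mass of a leaf $\alpha$ is proportional to $\prod_{j=1}^{n-1}\tilde u_{\alpha|j}$, where $\tilde u_{\alpha|j}=u_{\alpha|j}e^{\phi_j-\phi_{j-1}}$ and the $\phi_j$ are evaluated along the path to $\alpha$. Condition on $H$ and on all variables of depth less than $j$, and let $\beta$ have depth $j-1$. The points $(u_{\beta i},z_{\beta i})_{i\ge1}$ form a Poisson process with intensity $\mu_j\otimes\gamma$. Multiplication by $t>0$ maps $\mu_j$ to $t^{j/n}\mu_j$. By the mapping theorem, $(\tilde u_{\beta i},z_{\beta i})_{i\ge1}$ is therefore a Poisson process whose intensity is the product of $\mu_j$ and the first kernel in \eqref{eq:kernels}.

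Relabel the children of $\beta$, with their subtrees, in decreasing order of $\tilde u_{\beta i}$. The new weights then have the law of $(u_{\beta i})_{i\geq1}$, and the vectors $z_{\beta i}$ are independent samples from that kernel, independent of the weights. The variables $u,z$ of greater depth keep their law and remain independent of the rest.

After doing this for $j=1,\dots,n-1$, the Gibbs masses of the leaves form a copy of $v$ that is independent of $H$ and of the relabeled vectors $z_\beta$, and these vectors are generated down the tree by \eqref{eq:kernels}. The relabeling preserves $\wedge$. Given the leaves, the spins are drawn independently from the second kernel in \eqref{eq:kernels}. Both claims follow.
\end{proof}

Take as reference measure the original Gaussian law of $H$ and of the distinct vectors $z_j,z'_j$, times counting measure on the spins. Multiplying the kernels \eqref{eq:kernels} shows that one branch has density $e^{\Lambda}$ and that $\pP_r$ has density $e^{\Lambda+\Lambda'}$, where
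\begin{equation}\label{eq:density}
\Lambda=H(\sigma)+X_{n-1}\cdot\sigma-\frac1n\sum_{i=0}^{n-1}\phi_i,\qquad
\Lambda'=H(\sigma')+X'_{n-1}\cdot\sigma'-\frac1n\sum_{i=0}^{n-1}\phi'_{i\vee r}
\end{equation}
and $i\vee r=\max(i,r)$.

Let $m_j=\nabla_x\Phi_j(H,X_j)$. Differentiating \eqref{eq:recursion} gives $m_{n-1}=\E[\sigma\mid\cF_{n-1}]$ and $m_{j-1}=\E[m_j\mid\cF_{j-1}]$, so $m_j=\E[\sigma\mid\cF_j]$. Under $\pP_r$, the configurations $\sigma,\sigma'$ are independent given $\cF_r$, each with conditional mean $m_r$. Since martingale increments are orthogonal,
\begin{equation}\label{eq:monotone}
p_r:=\E_rR(\sigma,\sigma')=\E R(m_r,m_r),\qquad
p_i-p_r=\E R(m_i-m_r,m_i-m_r)\quad\text{for }i\ge r .
\end{equation}
In particular, $0\le p_0\le\dots\le p_{n-1}\le1$.

We now turn to the normalized energies
\[
Y_j=\frac{R(\sigma,z_j)}{\sqrt{\delta_j}},\qquad 1\le j\le n-1 .
\]
We use the following classical inequality \cite[Theorem~5.1]{BL}. If a random vector $y\in\R^d$ has density proportional to $e^{-|y|^2/2-W(y)}$ with $W:\R^d\to\R$ convex, then
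\begin{equation}\label{eq:BL}
\Var(w\cdot y)\le|w|^2\qquad\text{for all }w\in\R^d .
\end{equation}
It is also immediate from Pr\'ekopa's theorem \cite{Prekopa} that marginals of log-concave functions are log-concave: the function $t\mapsto\log\int e^{-|y-tw|^2/2-W(y)}\dd y$ is concave, and its second derivative at $0$ is $\Var(w\cdot y)-|w|^2$. The next proof applies the conditioning argument of \cite{AL} to a linear observable.

\begin{lem}[Concentration of the energy]\label{lem:energy}
If $J\subseteq\{1,\dots,n-1\}$ has $L\ge1$ elements, then $Y_J=\frac1L\sum_{j\in J}Y_j$ satisfies
\[
\Var Y_J\le\frac{n}{cNL}.
\]
\end{lem}

\begin{proof}
Write $H$ as a linear image of a standard Gaussian vector $g$. For fixed $\sigma$, the function $-\Lambda$ is convex in $y=(g,z_0,\dots,z_{n-1})$, and $Y_J$ is linear in $y$. Since $\delta_j\ge c/n$, inequality \eqref{eq:BL} gives
\[
\Var(Y_J\mid\sigma)\le\frac1{L^2}\sum_{j\in J}\frac{|I_{N,s}|}{N^2\delta_j}\le\frac n{cNL}.
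\]
It remains to see that $\E[Y_J\mid\sigma]$ is constant. For $\tau\in\Sigma_N$, consider the map
\[
\big(H,(z_j)_j,\sigma\big)\mapsto\big(H(\tau\,\cdot\,),(\tau z_j)_j,\tau\sigma\big),
\]
with products taken coordinatewise. It preserves the reference measure by \eqref{eq:cov}. It leaves every $\phi_j$ unchanged, by induction in \eqref{eq:recursion}, and so it leaves $\Lambda$ unchanged. Thus it preserves the law of the branch. It also leaves $Y_J$ unchanged, and these maps act transitively on the values of $\sigma$. Hence $\E[Y_J\mid\sigma]$ does not depend on $\sigma$.
\end{proof}

The following identity is the main step. For a given $r$, write $Q=R(\sigma,\sigma')$ and
\[
S_r=(\Var_rQ)^{1/2},\qquad a_j=\Cov_r(Q,Y_j),\qquad b_i=\Cov_r\big(Q,R(\sigma,m_i)\big).
\]

\begin{lem}[Jump and slope]\label{lem:ibp}
For each $0\le r\le n-1$, there is a number $T\ge\frac{r+1}n(S_r^2-b_r)$ such that
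\begin{equation}\label{eq:jump}
a_j=T\,\one_{\{j\le r\}}-\frac1n\sum_{i=j}^{n-1}b_i\qquad\text{for }1\le j\le n-1 .
\end{equation}
\end{lem}

\begin{proof}
The vector $z_j$ enters the second branch only if $j\le r$. By \eqref{eq:density},
\[
\frac{\nabla_{z_j}(\Lambda+\Lambda')}{\sqrt{\delta_j}}
=\sigma-\frac1n\sum_{i=j}^{n-1}m_i+\one_{\{j\le r\}}\,\frac1n\sum_{i=0}^{n-1}\big(\sigma'-m'_{i\vee r}\big).
\]
Since $\Lambda+\Lambda'$ is Lipschitz in the Gaussian variables, integration by parts under the reference measure gives $\E_r[f z_j]=\E_r[f\,\nabla_{z_j}(\Lambda+\Lambda')]$ for every function $f$ of $(\sigma,\sigma')$. For each site $t\in I_{N,s}$, take the $t$-th coordinate of this identity with $f=(Q-p_r)\sigma_t/N$, and sum over $t$. The term $\Cov_r(Q,R(\sigma,\sigma))$ vanishes, and we obtain \eqref{eq:jump} with
\[
T=\frac1n\sum_{i=0}^{n-1}\Cov_r\big(Q,\;Q-R(\sigma,m'_{i\vee r})\big).
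\]
The branches are independent given $\cF_r$, so $R(\sigma,m'_{i\vee r})=\E_r[Q\mid\sigma,\cF'_{i\vee r}]$. The $i$-th covariance therefore equals $\E_r(Q-R(\sigma,m'_{i\vee r}))^2\ge0$. As $m'_r=m_r$, each of the $r+1$ covariances with $i\le r$ equals $S_r^2-b_r$. This gives the lower bound on $T$.
\end{proof}

Define $h_{N,n}:[0,1]\to[0,1]$ by $h_{N,n}(0)=0$ and $h_{N,n}=p_r$ on $(\frac rn,\frac{r+1}n]$. This function is deterministic, and it is non-decreasing by \eqref{eq:monotone}.

\begin{lem}[Synchronization at finite size]\label{lem:sync}
For all $N\ge1$ and $n\ge2$,
\[
\E\Big\langle\big(R^s_{1,2}-h_{N,n}(U^{(n)}_{1,2})\big)^2\Big\rangle\le\frac{60}{(cN)^{1/4}}+\frac{12}n .
\]
\end{lem}

\begin{proof}
By Lemma~\ref{lem:branch}, the left side equals $\frac1n\sum_{r=0}^{n-1}S_r^2$. Put
\[
L=\lceil n(cN)^{-1/4}\rceil,\qquad\epsilon=L/n,\qquad\eta=(cN\epsilon)^{-1/2}.
\]
Suppose first that $L\le r\le n-1-2L$, and let $\Delta_r=p_{r+2L}-p_r$. We have $|R(\sigma,m_i)|\le1$ and $R(\sigma,x)^2\le R(x,x)$ for all $x\in\R^N$. The Cauchy--Schwarz inequality and \eqref{eq:monotone} therefore give
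\[
|b_i|\le S_r\quad\text{for all }i,\qquad |b_i-b_r|\le S_r\sqrt{\Delta_r}\quad\text{for }r\le i\le r+2L .
\]
For $r<j\le r+L$, it follows from \eqref{eq:jump} that
\begin{align*}
a_{j-L}-a_j&=T-\frac1n\sum_{i=j-L}^{j-1}b_i\ \ge\ T-\epsilon S_r,\\
a_{j+L}-a_j&=\frac1n\sum_{i=j}^{j+L-1}b_i\ \ge\ \epsilon\big(b_r-S_r\sqrt{\Delta_r}\big).
\end{align*}
By Lemma~\ref{lem:energy}, the average of $a_j$ over any set $J$ of $L$ levels has absolute value $|\Cov_r(Q,Y_J)|\le\eta S_r$. Averaging the two inequalities over $r<j\le r+L$ yields
\[
T\le(\epsilon+2\eta)S_r,\qquad b_r\le\Big(\sqrt{\Delta_r}+\frac{2\eta}\epsilon\Big)S_r .
\]
Lemma~\ref{lem:ibp} gives $S_r^2\le b_r+\frac n{r+1}T$, and $\frac n{r+1}\le\frac1\epsilon$. Hence
\begin{equation}\label{eq:level}
S_r\le\sqrt{\Delta_r}+\frac L{r+1}+\frac{4\eta}\epsilon .
\end{equation}

Over these values of $r$, we have $\sum_r\Delta_r\le2L$, because each increment of $(p_i)$ is counted at most $2L$ times. Also $\sum_{r\ge L}L^2/(r+1)^2\le L$. There are at most $3L$ other values of $r$, and for them we use $S_r\le1$. Squaring \eqref{eq:level} and summing gives
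\[
\frac1n\sum_{r=0}^{n-1}S_r^2\le3\epsilon+3\Big(2\epsilon+\epsilon+\frac{16\eta^2}{\epsilon^2}\Big)=12\epsilon+\frac{48}{cN\epsilon^3}.
\]
The claim follows from $(cN)^{-1/4}\le\epsilon\le(cN)^{-1/4}+1/n$.
\end{proof}

It remains to pass to the limit.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Part a:} By Lemma~\ref{lem:branch}, the array $(U^{(n)}_{\ell,\ell'})$ has the law of the overlap array of the cascade $v$, whatever $N$ is. Its limit as $j\to\infty$ is therefore the RPC with continuous uniform overlap distribution. This marginal of $\nu_k$ does not depend on $k$, so it is also the marginal of $\nu$.

\medskip\noindent
\textbf{Part b:} By exchangeability, we may take $(\ell,\ell')=(1,2)$. For a non-decreasing $f:[0,1]\to[-1,1]$, let $\psi_f(x,u)=(x-f(u))^2$ on $[-1,1]\times[0,1]$. This function is bounded, and it is continuous except at countably many values of $u$. Its expectation thus converges along any weakly convergent sequence of laws whose limit has a uniform second marginal. By Part a, this applies to the laws of $(R^s_{1,2},U_{1,2})$ under $\nu_k$ and $\nu$ as limits.

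By a diagonal argument, choose $n_k=n_{k,j(k)}\to\infty$ such that the law of $(R^s_{1,2},U^{(n_k)}_{1,2})$ at size $(N_k,n_k)$ converges to the law of $(R^s_{1,2},U_{1,2})$ under $\nu$. By Helly's selection theorem, the functions $h_k=h_{N_k,n_k}$ converge pointwise along a subsequence to a non-decreasing $h:[0,1]\to[0,1]$. Along this subsequence,
\[
\E\Big\langle\big(h_k(U^{(n_k)}_{1,2})-h(U^{(n_k)}_{1,2})\big)^2\Big\rangle
=\int_0^1\Big(h_k(u)-h\big(\tfrac{\lceil n_ku\rceil}{n_k}\big)\Big)^2\dd u\longrightarrow0,
\]
since the bounded integrand tends to zero at every continuity point of $h$. Together with Lemma~\ref{lem:sync}, this gives $\E\langle\psi_h(R^s_{1,2},U^{(n_k)}_{1,2})\rangle\to0$. Hence $R^s_{1,2}=h(U_{1,2})$ almost surely under $\nu$.

Since $h$ is non-decreasing and $U_{1,2}$ is uniform, $h$ agrees almost everywhere with the quantile function of $h(U_{1,2})$, which is $F_s^{-1}$. This proves the almost sure identity. Finally, take $f=F_s^{-1}$ and return to the full sequences:
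\[
\lim_{k\to\infty}\lim_{j\to\infty}\E\big\langle\psi_f(R^s_{1,2},U^{(n_{k,j})}_{1,2})\big\rangle
=\lim_{k\to\infty}\int\psi_f(R^s_{1,2},U_{1,2})\dd\nu_k
=\int\psi_f(R^s_{1,2},U_{1,2})\dd\nu=0.\qedhere
\]
\end{proof}

\end{document}
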